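\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innr}[1]{\langle#1\rangle}
\newcommand{\xs}{x^{\star}}
\newcommand{\gs}{g^{\star}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\trel}{t_{\mathrm{rel}}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Direct Acceleration of SAGA under Markovian Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SAGA with sampled negative momentum (SSNM) minimizes a strongly convex composite sum of $n$ functions with $\mathcal O((n+\sqrt{n\kappa})\log(1/\epsilon))$ oracle calls. Its analysis needs two independent uniform indices in each iteration. We extend this theorem to a single stream of indices produced by any known irreducible Markov chain, which may be periodic or non-reversible. After the usual initialization, our method needs $\mathcal O((\thit+\Gamma\sqrt\kappa)\log(1/\epsilon))$ calls, where $\thit$ is the hitting time of the chain and $\Gamma$ is a row norm of its fundamental matrix. For every symmetric chain, we prove that at high accuracy no randomized algorithm improves on this bound by more than a factor $\mathcal O(\sqrt{\log n})$. In particular, the complexity of SSNM is attained on some chains whose mixing time is as large as $\sqrt n$.
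\end{abstract}

\section{Introduction}

This paper studies the composite finite-sum problem
\begin{equation}\label{prob}
\min_{x\in\R^d}\Big\{F(x)\triangleq\frac1n\sum_{i=1}^n f_i(x)+h(x)\Big\},
\end{equation}
where the components $f_i$ are convex and $L$-smooth, and $h$ is $\mu$-strongly convex with an available proximal operator. We write $\kappa=L/\mu$ and count calls to the component gradients and to the proximal operator.

SVRG~\cite{svrg} and SAGA~\cite{saga} solve Problem~\eqref{prob} with $\mathcal O((n+\kappa)\log(1/\epsilon))$ calls. Accelerated methods such as RPDG~\cite{rpdg} and Katyusha~\cite{katyusha} need $\mathcal O((n+\sqrt{n\kappa})\log(1/\epsilon))$, which is the optimal order for ill-conditioned problems~\cite{ws}. Zhou~\cite{ssnm} reached this complexity with SSNM, a direct acceleration of SAGA that draws one index for the gradient and a second, independent index for the table update. Later work removed the second sample and sharpened the constants for smooth objectives~\cite{bs}, and allowed unequal smoothness constants~\cite{wz}. In all these results, each new index is independent of the past.

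Independent indices are not available when the components are stored on a network and reached by a random walk, or when the availability of data is correlated in time. The usual model is then a Markov chain~\cite{jrj}. Even~\cite{even} analyzed a non-accelerated variant of SAG in this model, with a cost governed by the hitting time $\thit$, and gave lower bounds by placing a hard function on two states. Zhu, Heath and Mitra~\cite{zhm} proved non-accelerated linear rates for SAG and SAGA by bounding the age of the table. Beznosikov et al.~\cite{bez} obtained acceleration under Markovian noise at a cost proportional to the mixing time, without finite-sum variance reduction. Hendrikx~\cite{token} combined acceleration with variance reduction on the complete graph, and treated other graphs by letting the walk mix between updates.

This last device, which we call \emph{thinning}, gives the strongest general benchmark that we know. Consider a symmetric chain with relaxation time $\trel$. Grant an algorithm one independent sample for every $\trel$ steps and one full gradient for every $\thit$ steps. Katyusha with epoch length $m$ then spends about $(\thit+m\trel)\sqrt{\kappa/m}$ steps to halve the error, and the best $m$ gives $\sqrt{\thit\trel\kappa}$. Table~\ref{tab} shows that this can exceed the true complexity by a power of $n$.

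\begin{table}[t]
\centering
\caption{Hitting times, and the coefficient of $\sqrt\kappa\log(1/\epsilon)$ in the oracle complexity. Constants are omitted and $D$ is fixed. The entries are derived in Section~\ref{sec:insight}.}\label{tab}
\vspace{6pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c||c|c|c|}
\hline
Sampling & $\thit$ & Thinning & Theorem~\ref{thm:main} & Lower bound\\
\hline
Independent, or walk on a regular expander & $n$ & $\sqrt n$ & $\sqrt n$ & $\sqrt n$\\
Two clusters, switching probability $n^{-1/2}$ & $n$ & $n^{3/4}$ & $\sqrt n$ & $\sqrt n$\\
Walk on a torus of dimension $D\ge5$ & $n$ & $n^{1/2+1/D}$ & $\sqrt n$ & $\sqrt n$\\
\quad $D=4$ & $n$ & $n^{3/4}$ & $\sqrt{n\log n}$ & $\sqrt n$\\
\quad $D=3$ & $n$ & $n^{5/6}$ & $n^{2/3}$ & $n^{2/3}$\\
\quad $D=2$ & $n\log n$ & $n\sqrt{\log n}$ & $n$ & $n$\\
\quad $D=1$ & $n^2$ & $n^2$ & $n^2$ & $n^2$\\
\hline
\end{tabular}
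\end{table}

We use every step of the chain. Each table entry is weighted according to the expected time until its next visit, and the gradient table is shifted whenever the iterate moves. The results are as follows.
\begin{itemize}
\item We give a single-loop accelerated variant of SAGA for every irreducible chain, with one gradient per step. Its complexity is $\mathcal O((\thit+\Gamma\sqrt\kappa)\log(1/\epsilon))$, with $\Gamma$ defined in~\eqref{Gamma} and no further logarithmic factor (Theorem~\ref{thm:main}). Unequal smoothness constants and non-uniform stationary distributions are allowed. The complexity bounds of SSNM and of its importance-sampling version are special cases.
\item We prove a lower bound for each individual chain and all randomized algorithms (Theorem~\ref{thm:lower}). For every symmetric chain, it matches the upper bound within $\mathcal O(\sqrt{\log n})$ (Corollary~\ref{cor}). For all rows of Table~\ref{tab} except $D=4$, it matches within a constant.
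\item We relate $\Gamma$ to the spectrum of the chain. For symmetric chains, our bound is never of larger order than the thinning benchmark, and it can be smaller by a factor $n^{1/4}$.
\end{itemize}
These are results on oracle complexity. The method uses the transition matrix, and an iteration takes $\mathcal O(nd)$ arithmetic operations for a general chain.

\section{Preliminaries}

Throughout, $n\ge2$, the norm is Euclidean, and logarithms are natural. Let $\xs$ solve Problem~\eqref{prob} and put $\gs_j=\nabla f_j(\xs)$. The initial point is $x_1\in\operatorname{dom}h$, and $\Delta=F(x_1)-F(\xs)$.

\begin{assumption}[Strongly Convex]\label{as:f}
Each $f_j$ is convex with an $L_j$-Lipschitz gradient, where $L_j>0$. The function $h$ is proper, closed and $\mu$-strongly convex.
\end{assumption}

We use smoothness through the standard inequality~\cite[Theorem 2.1.5]{nesterov}
\begin{equation}\label{interp}
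f_j(x)\ge f_j(x')+\innr{\nabla f_j(x'),x-x'}+\frac1{2L_j}\norm{\nabla f_j(x)-\nabla f_j(x')}^2 .
\end{equation}

\begin{assumption}[Markovian Sampling]\label{as:P}
The indices $i_0,i_1,\dots$ form an irreducible Markov chain on $\{1,\dots,n\}$ with known transition matrix $P$ and stationary distribution $\pi$. At step $k\ge1$, one query to $f_{i_k}$ is allowed.
\end{assumption}

Let $t_{ij}$ be the expected time to reach $j$ from $i$, with $t_{jj}=0$, and let $\thit=\max_{i,j}t_{ij}$. The fundamental matrix $Z=(I-P+\one\pi^\top)^{-1}$ exists for every irreducible chain~\cite{ks}. Define
\[
G_{ij}=\frac{Z_{ij}}{\pi_j},\qquad H=\max_{i,j}|G_{ij}|,\qquad \Lambda=\max_i\frac1n\sum_{j=1}^nL_jG_{ij}^2 .
\]
We write $G_i$ for the $i$th row of $G$. If all $L_j$ equal $L$, then $\sqrt{\Lambda/\mu}=\Gamma\sqrt\kappa$, where
\begin{equation}\label{Gamma}
\Gamma=\max_i\Big(\frac1n\sum_{j=1}^nG_{ij}^2\Big)^{1/2}.
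\end{equation}
Independent uniform sampling has $Z=I$, $H=n$ and $\Gamma=\sqrt n$. We need the following classical facts.

\begin{lemma}\label{lem:chain}
For all $i,j$,
\begin{equation}\label{poisson}
(PG)_{ij}=G_{ij}-\frac{I_{ij}}{\pi_j}+1,\qquad \sum_l\pi_lG_{lj}=1,\qquad t_{ij}=G_{jj}-G_{ij},\qquad Z_{jj}\ge\frac{1+\pi_j}2 .
\end{equation}
Consequently $\thit/2\le H\le\thit+1$ and $\frac1n\sum_jL_j\le\Lambda$.
\end{lemma}
\begin{proof}
The definition of $Z$ gives $\pi^\top Z=\pi^\top$ and $PZ=Z-I+\one\pi^\top$. These are the first two identities. The function $u(i)=G_{jj}-G_{ij}$ vanishes at $j$ and satisfies $u=1+Pu$ elsewhere, and these equations determine $t_{ij}$.

Let $v$ be the $j$th column of $Z$. Jensen's inequality and $(Pv)_i=v_i-I_{ij}+\pi_j$ give
\[
0\ge\sum_i\pi_i\big((Pv)_i^2-v_i^2\big)=\pi_j(1+\pi_j-2Z_{jj}).
\]
Finally, each column of $G$ has $\pi$-mean one, and the largest range of a column is $\thit$. This gives the bounds on $H$. It also gives $\sum_i\pi_iG_{ij}^2\ge1$, which implies the bound on $\Lambda$.
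\end{proof}

\section{Direct Acceleration of SAGA along a Markov Chain}

The method is Algorithm~\ref{alg}. It keeps an iterate $x_k$, a table of points $\phi_j$, and a table of vectors $y_j$ that estimate $\gs_j$. It has one free parameter $r>0$. When the current index is $i$, it uses the following scalars, whose dependence on $i$ we suppress:
\begin{equation}\label{params}
\begin{gathered}
\delta_j=-r\,\frac{Z_{ij}-I_{ij}}{\pi_j},\qquad w_j=1+\delta_j,\qquad c_j=\frac{L_j\delta_j}{2w_j}\qquad(j=1,\dots,n),\\
\tau=\frac{r}{\pi_iw_i},\qquad b=\frac{1+\tau}2,\qquad \alpha=\frac{1-b+bZ_{ii}}{n\pi_i},\\
\hat\mu=\mu-\frac1{2n}\sum_jc_j\delta_j,\qquad \bar c=\frac1n\sum_jc_j,\qquad \frac1\eta=\frac{2\hat\mu}r+\bar c .
\end{gathered}
\end{equation}

\begin{algorithm}[t]
\caption{Accelerated SAGA with a shifted table}\label{alg}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Initialize:}}
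\begin{algorithmic}
\REQUIRE Number of iterations $K$, point $x_1$, parameter $r$.
\ENSURE $\phi_j=x_1$ and $y_j=\nabla f_j(x_1)$ for all $j$.
\FOR{$k=1,\dots,K$}
\STATE 1. Receive $i=i_k$, take the scalars~\eqref{params}, and refresh entry $i$:
\STATE \qquad $\phi_i\leftarrow\tau x_k+(1-\tau)\big(\phi_i+(y_i-\nabla f_i(\phi_i))/L_i\big)$, using the stored gradient;
\STATE \qquad query $\nabla f_i$ at the new $\phi_i$, and set $\xi=\nabla f_i(\phi_i)-y_i$ and $y_i\leftarrow y_i+b\xi$.
\STATE 2. Set $\widetilde\nabla_k=\alpha\xi+\frac1n\sum_jy_j$ and
\STATE \qquad $x_{k+1}=\arg\min_x\big\{h(x)+\innr{\widetilde\nabla_k,x}+\frac1{2\eta}\norm{x-x_k}^2\big\}$.
\STATE 3. Shift the table: $y_j\leftarrow y_j+c_j(x_{k+1}-x_k)$ for all $j$.
\ENDFOR
\STATE \textbf{Output:} $x_{K+1}$.
\end{algorithmic}
\end{algorithm}

We comment on the design and on where its parts come from.
\begin{itemize}
\item \textit{Momentum from the table.} The query point couples $x_k$ with the stored point of the current component, as in RPDG and SSNM~\cite{rpdg,ssnm}. The gradient correction in this coupling, and the function $\psi_j$ used below to analyze it, follow the triple momentum method and its finite-sum variants~\cite{tm,bs}.
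\item \textit{Weights from waiting times.} For $j\ne i$, Lemma~\ref{lem:chain} gives $w_j=1+r(t_{ij}-G_{jj})$. An entry therefore has more weight when its next visit is further away. Correcting a Lyapunov function by a solution of the Poisson equation is classical in stochastic approximation~\cite{bmp}.
\item \textit{Shifting the table.} That correction creates an inner product between the table errors and $x_k-\xs$, which changes whenever $x_k$ moves. Step~3 is the new ingredient. It turns this change exactly into a change of $\norm{x_k-\xs}^2$, so that the only cost is to replace $\mu$ by $\hat\mu$. For independent sampling, all $c_j$ vanish and Step~3 disappears.
\end{itemize}

\subsection{Implementation}

\begin{itemize}
\item \textbf{Memory.} It suffices to store $y_j$ and $\phi_j-\nabla f_j(\phi_j)/L_j$, which takes $\mathcal O(nd)$ space. The $\mathcal O(n^2)$ scalars~\eqref{params} can be computed in advance.
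\item \textbf{Cost per iteration.} An iteration uses one gradient and one proximal call. Step~3 uses no oracle call, but costs $\mathcal O(nd)$ operations in general. For the two-cluster chain of Table~\ref{tab}, the shift is the same within each cluster, and $\mathcal O(d)$ operations suffice.
\item \textbf{Initialization.} As in SSNM, we start from the $n$ gradients at $x_1$. They can be collected along the chain. Corollary~\ref{cor} includes this cost.
\end{itemize}

\section{Theory}

We measure the error of a table entry by
\[
\begin{aligned}
\psi_j(\phi)&=f_j(\phi)-f_j(\xs)-\innr{\gs_j,\phi-\xs}-\frac1{2L_j}\norm{\nabla f_j(\phi)-\gs_j}^2,\\
\Psi_j(\phi,y)&=\psi_j(\phi)+\frac1{L_j}\norm{y-\gs_j}^2 .
\end{aligned}
\]
By~\eqref{interp}, $\psi_j\ge0$. The next lemma takes the place of a variance bound. It involves no expectation.

\begin{lemma}[Refresh Bound]\label{lem:refresh}
Let $x,\phi,y\in\R^d$, $\tau\in[0,1]$ and $b=(1+\tau)/2$. Put
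\[
\phi^+=\tau x+(1-\tau)\big(\phi+(y-\nabla f_j(\phi))/L_j\big),\qquad \xi=\nabla f_j(\phi^+)-y .
\]
Then
\[
\Psi_j(\phi^+,y+b\xi)\le(1-\tau)\Psi_j(\phi,y)+\tau\innr{y+\xi-\gs_j,x-\xs}-\frac{1-b^2}{L_j}\norm\xi^2 .
\]
\end{lemma}
\begin{proof}
Write $e=y-\gs_j$ and $p(u)=u-\nabla f_j(u)/L_j$. Then $\nabla f_j(\phi^+)-\gs_j=e+\xi$, and~\eqref{interp} at the pair $(u,\phi^+)$ rearranges to
\[
\psi_j(\phi^+)-\psi_j(u)\le\innr{e+\xi,\,p(\phi^+)-p(u)} .
\]
Take $u=\phi$ with weight $1-\tau$ and $u=\xs$ with weight $\tau$. We have $\psi_j(\xs)=0$ and
\[
p(\phi^+)-(1-\tau)p(\phi)-\tau p(\xs)=\tau(x-\xs)-(\tau e+\xi)/L_j .
\]
Therefore
\[
\psi_j(\phi^+)-(1-\tau)\psi_j(\phi)\le\tau\innr{e+\xi,x-\xs}-\frac1{L_j}\innr{e+\xi,\tau e+\xi}.
\]
Since $2b=1+\tau$, the last inner product equals $\norm{e+b\xi}^2-(1-\tau)\norm e^2+(1-b^2)\norm\xi^2$. This proves the claim.
\end{proof}

For a state $X=(x,(\phi_j)_j,(y_j)_j)$ and a vector $a\in\R^n$, define
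\begin{equation}\label{V}
V(a;X)=\frac1n\sum_{j=1}^n\Big[(1+a_j)\Psi_j(\phi_j,y_j)-a_j\innr{y_j-\gs_j,x-\xs}\Big]+\mu\norm{x-\xs}^2 .
\end{equation}
Let $X_k$ be the state at the start of iteration $k$. We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:P} hold, with any initial index $i_0$, and define the Lyapunov function
\[
T^k=V\big(-r(PG)_{i_{k-1}};X_k\big).
\]
In both cases below, Algorithm~\ref{alg} is well defined and satisfies
\[
\E\big[T^{k+1}\mid i_0,\dots,i_{k-1}\big]\le\Big(1+\frac1N\Big)^{-1}T^k,
\qquad
\E\Big[\frac\mu2\norm{x_{K+1}-\xs}^2\Big]\le C\Big(1+\frac1N\Big)^{-K}\Delta .
\]

\textup{(I) (For any chain).} With $r=1/(2H+2\sqrt{\Lambda/\mu})$, these bounds hold for
\[
N=3\big(H+\sqrt{\Lambda/\mu}\big),\qquad C=3 .
\]
In particular, if all $L_j$ equal $L$, then $\mathcal O((\thit+\Gamma\sqrt\kappa)\log(1/\epsilon))$ iterations reach relative accuracy $\epsilon\le1/2$.

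\textup{(II) (For independent uniform sampling).} If $P=\one\one^\top/n$ and all $L_j$ equal $L$, one may also take $r=1/(n+\sqrt{n\kappa/3})$. The bounds then hold for
\[
N=(1+n^{-1/2})\big(n+\sqrt{n\kappa/3}\big),\qquad C=6 .
\]
\end{theorem}

Case (I) is the main result. Case (II) shows that nothing is lost in the exponent in the original setting. Indeed, Theorem~1 of~\cite{ssnm} contracts by $(1+1/N_0)^{-1}$, with $N_0=\max\{2n,\sqrt{3n\kappa}\}$, in an iteration that uses at least two gradients. In Case (II) an iteration uses one gradient, and $N\le\frac56(1+n^{-1/2})N_0<2N_0$.

For independent sampling with $\pi_i=\frac1{2n}+\sqrt{L_i}/(2\sum_j\sqrt{L_j})$, Case (I) gives $N=\mathcal O(n+\sum_i\sqrt{L_i/(n\mu)})$. This is the order obtained in~\cite{wz}.

\subsection{Proof of Theorem~\ref{thm:main}}

We first analyze one iteration under the following constraints, which are verified at the end. For every current index $i$,
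\begin{equation}\label{constraints}
\min_jw_j>0,\quad \tau<1,\quad \hat\mu>0,\quad \frac1\eta>0,\quad nL_ir^2\alpha^2\le\hat\mu\,w_i(1-\tau)(3+\tau).
\end{equation}

The state $X_k$ is determined by $i_0,\dots,i_{k-1}$, and $V$ is affine in $a$. Hence the Markov property gives
\begin{equation}\label{mart}
\E\big[V(-rG_{i_k};X_k)\mid i_0,\dots,i_{k-1}\big]=T^k .
\end{equation}
Now fix $i_k=i$. By~\eqref{poisson} and~\eqref{params},
\begin{equation}\label{weights}
-rG_{ij}=\delta_j-\tau w_iI_{ij},\qquad -r(PG)_{ij}=\delta_j-r .
\end{equation}
Let $X'$ be the state after Step~1, and write $z=x_k-\xs$ and $z^+=x_{k+1}-\xs$. We pass from $V(-rG_i;X_k)$ to $T^{k+1}=V(\delta-r\one;X_{k+1})$ in three moves.

\paragraph{The refresh.}
The quantities $V(\delta;X')$ and $V(-rG_i;X_k)$ differ only in their $i$th summands. Let $e=y_i-\gs_i$ before Step~1, and let $\Psi_i$ and $\Psi_i'$ be the errors of entry $i$ before and after this step. By~\eqref{weights} and Lemma~\ref{lem:refresh},
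\[
\begin{aligned}
n\big[V(\delta;X')-V(-rG_i;X_k)\big]
&=w_i\big(\Psi_i'-(1-\tau)\Psi_i\big)-\delta_i\innr{e+b\xi,z}+(\delta_i-\tau w_i)\innr{e,z}\\
&\le(\tau w_i-b\delta_i)\innr{\xi,z}-\frac{w_i(1-b^2)}{L_i}\norm\xi^2 .
\end{aligned}
\]
Since $\tau w_i-b\delta_i=nr\alpha$, this is
\begin{equation}\label{move1}
V(\delta;X')-V(-rG_i;X_k)\le r\alpha\innr{\xi,z}-\frac{w_i(1-b^2)}{nL_i}\norm\xi^2 .
\end{equation}

\paragraph{The proximal step and the shift.}
Because $2w_jc_j/L_j=\delta_j$, we can complete the square:
\[
\frac{w_j}{L_j}\norm{y_j-\gs_j}^2-\delta_j\innr{y_j-\gs_j,x-\xs}
=\frac{w_j}{L_j}\norm{y_j-\gs_j-c_j(x-\xs)}^2-\frac{c_j\delta_j}2\norm{x-\xs}^2 .
\]
Steps~2 and~3 together leave $\phi_j$ and $y_j-c_jx$ unchanged. It follows that
\begin{equation}\label{move2}
V(\delta;X_{k+1})-V(\delta;X')=\hat\mu\big(\norm{z^+}^2-\norm z^2\big)=2\hat\mu\innr{z^+-z,z^+}-\hat\mu\norm{z^+-z}^2 .
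\end{equation}

\paragraph{Lowering all weights by $r$.}
Let $\gs=\frac1n\sum_j\gs_j$, and let $\bar\Psi^+$ be the average of the $\Psi_j$ at $X_{k+1}$. After Step~3, the average of the $y_j$ is $\widetilde\nabla_k-\alpha\xi+\bar c(z^+-z)$. Thus~\eqref{V} gives
\begin{equation}\label{move3}
T^{k+1}-V(\delta;X_{k+1})=-r\bar\Psi^++r\innr{\widetilde\nabla_k-\alpha\xi+\bar c(z^+-z)-\gs,\,z^+}.
\end{equation}

\paragraph{The contraction.}
Add~\eqref{move1}, \eqref{move2} and~\eqref{move3}, and use the definition of $\eta$:
\[
\begin{aligned}
T^{k+1}-V(-rG_i;X_k)\le{}&-r\bar\Psi^++r\Big\langle\widetilde\nabla_k+\frac{z^+-z}\eta-\gs,\,z^+\Big\rangle\\
&-\Big[\hat\mu\norm{z^+-z}^2+r\alpha\innr{\xi,z^+-z}+\frac{w_i(1-b^2)}{nL_i}\norm\xi^2\Big].
\end{aligned}
\]
Since $4(1-b^2)=(1-\tau)(3+\tau)$, the bracket is nonnegative by~\eqref{constraints}. The optimality conditions of Step~2 and of Problem~\eqref{prob} are
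\[
-\widetilde\nabla_k-(z^+-z)/\eta\in\partial h(x_{k+1}),\qquad -\gs\in\partial h(\xs).
\]
As $\partial h$ is $\mu$-strongly monotone, the inner product on the first line is at most $-\mu\norm{z^+}^2$. We obtain, on every sample path,
\begin{equation}\label{path}
T^{k+1}+rV(0;X_{k+1})\le V(-rG_{i_k};X_k).
\end{equation}

Next we compare $V(a;X)$ with $V(0;X)=\bar\Psi+\mu\norm{x-\xs}^2$, where $\bar\Psi$ is the average of the $\Psi_j$ at $X$. Since $\norm{y_j-\gs_j}^2\le L_j\Psi_j$, the Cauchy--Schwarz inequality gives
\[
\Big|\frac1n\sum_ja_j\innr{y_j-\gs_j,x-\xs}\Big|\le\Big(\frac1n\sum_jL_ja_j^2\Big)^{1/2}\bar\Psi^{1/2}\norm{x-\xs}.
\]
Consequently
\begin{equation}\label{equiv}
|V(a;X)-V(0;X)|\le\theta(a)V(0;X),\qquad \theta(a)=\max_j|a_j|+\frac12\Big(\frac1{n\mu}\sum_jL_ja_j^2\Big)^{1/2}.
\end{equation}
Suppose that $\theta(r(PG)_i)\le\theta_0<1$ for all $i$. Then~\eqref{mart}, \eqref{path} and~\eqref{equiv} give the stated contraction with $N=(1+\theta_0)/r$.

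To bound the initial value, let $B_j=f_j(x_1)-f_j(\xs)-\innr{\gs_j,x_1-\xs}$. By~\eqref{interp}, we have $\Psi_j\le2B_j$ at $X_1$. Strong convexity of $h$ gives $\frac1n\sum_jB_j+\frac\mu2\norm{x_1-\xs}^2\le\Delta$. Hence $V(0;X_1)\le2\Delta$, and
\[
(1-\theta_0)\mu\,\E\norm{x_{K+1}-\xs}^2\le\E T^{K+1}\le\Big(1+\frac1N\Big)^{-K}2(1+\theta_0)\Delta .
\]
So any $C\ge(1+\theta_0)/(1-\theta_0)$ is valid. It remains to verify~\eqref{constraints} and to find $\theta_0$.

\medskip\noindent\textbf{Case I.}
Here $rH\le1/2$ and $r^2\Lambda\le\mu/4$. Lemma~\ref{lem:chain} gives $Z_{ii}\ge1/2$, so $|Z_{ii}-1|\le Z_{ii}$. Hence, for all $j$,
\[
|\delta_j|\le r|G_{ij}|\le\tfrac12,\qquad w_j\ge\tfrac12,\qquad |c_j|\le rL_j|G_{ij}| .
\]
By~\eqref{weights}, $w_i(1-\tau)=1-rG_{ii}\ge1/2$, and so $\tau\in(0,1)$. Using the Cauchy--Schwarz inequality and $\frac1n\sum_jL_j\le\Lambda$, we get
\[
\hat\mu\ge\mu-\frac{r^2\Lambda}2\ge\frac{7\mu}8,\qquad r|\bar c|\le r^2\Lambda\le\frac\mu4,\qquad \frac r\eta\ge\frac{3\mu}2 .
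\]
As $b\in[1/2,1]$, we have $0<1-b+bZ_{ii}\le(2-b)Z_{ii}\le\frac32Z_{ii}$. Therefore
\[
nL_ir^2\alpha^2\le\frac94r^2\frac{L_iG_{ii}^2}n\le\frac{9\mu}{16}<\frac{7\mu}8\cdot\frac12\cdot3\le\hat\mu\,w_i(1-\tau)(3+\tau).
\]
This proves~\eqref{constraints}. The function $\theta$ is a norm, and each row of $PG$ is a convex combination of rows of $G$. Thus $\theta(r(PG)_i)\le rH+\frac r2\sqrt{\Lambda/\mu}\le\frac12$, and we take $\theta_0=1/2$.

\medskip\noindent\textbf{Case II.}
Here $Z=I$. Thus $w_j=1$, $c_j=0$, $\alpha=1$, $\hat\mu=\mu$ and $\tau=nr<1$. The choice of $r$ gives $1-\tau=r\sqrt{n\kappa/3}$, so
\[
nLr^2=3\mu(1-\tau)^2\le\mu(1-\tau)(3+\tau).
\]
This proves~\eqref{constraints}. All entries of $PG$ equal one, so $\theta(r(PG)_i)=r(1+\sqrt\kappa/2)\le n^{-1/2}$. We take $\theta_0=n^{-1/2}$, for which $(1+\theta_0)/(1-\theta_0)\le6$. \qed

\subsection{A lower bound for each chain}

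In this subsection all $L_j$ equal $L$, and $\pi$ is uniform. An \emph{algorithm} is any measurable randomized procedure that, at step $k$, chooses a point and receives the value and gradient of $f_{i_k}$ there. It knows $P$, $L$ and $h$. It may even see the whole index sequence in advance. We make no linear-span assumption.

For $1\le m\le n/2$, let $s_{m,j}$ be the $m$th largest entry of column $j$ of $G$ minus its $m$th smallest entry. Define
\[
\gamma=\max_{j}\ \max_{1\le m\le n/2}\ s_{m,j}\sqrt{m/n}.
\]
This is a weak-$\ell_2$ counterpart of $\Gamma$, and the two are close.

\begin{lemma}\label{lem:weak}
We have $\gamma\ge\sqrt n/4$, and $\gamma\ge1/(3|1-\lambda|)$ for every eigenvalue $\lambda\ne1$ of $P$. If $P$ is symmetric, then $\Gamma\le3\gamma\sqrt{1+\log n}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:chain}, column $j$ has mean one and $G_{jj}\ge(n+1)/2$. Hence $s_{1,j}\ge(n-1)/2\ge n/4$, which gives the first claim.

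Let $a$ be a median of column $j$. Pair the $m$th largest entry with the $m$th smallest, and use $s_{m,j}\le\gamma\sqrt{n/m}$:
\[
\begin{aligned}
\sum_i|G_{ij}-1|&\le2\sum_i|G_{ij}-a|=2\sum_{m\le n/2}s_{m,j}\le3n\gamma,\\
\sum_i(G_{ij}-1)^2&\le\sum_i(G_{ij}-a)^2\le\sum_{m\le n/2}s_{m,j}^2\le n\gamma^2(1+\log n).
\end{aligned}
\]
The first line bounds the $\ell_1$ operator norm of $Z-\one\one^\top/n$ by $3\gamma$. This matrix has $1/(1-\lambda)$ as an eigenvalue, which gives the second claim. If $P$ is symmetric, so is $G$, and the second line gives $\Gamma^2\le1+\gamma^2(1+\log n)$. The last claim follows because $1\le8\gamma^2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $P$ be irreducible with uniform stationary distribution. Fix $L,\mu>0$, $K\ge1$, and an algorithm that outputs $\hat x$ after $K$ steps. Each bound below holds on some instance satisfying Assumption~\ref{as:f}, in some finite dimension, with $h=\frac\mu2\norm\cdot^2$, $x_1=0$ and $\Delta>0$.

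\textup{(I)} For any initial distribution of the chain,
\[
\E\Big[\frac\mu2\norm{\hat x-\xs}^2\Big]\ge\frac\Delta4\exp\Big(-\frac{12(K+3H)}{\gamma\sqrt\kappa}\Big).
\]

\textup{(II)} If $P$ is symmetric, $n\ge5$, and the chain starts from $\pi$, then
\[
\E\Big[\frac\mu2\norm{\hat x-\xs}^2\Big]\ge\frac\Delta n\exp\Big(-\frac{3K}H\Big).
\]
\end{theorem}

The proof of (I) splits Nesterov's tridiagonal quadratic between two sets of components, as in~\cite{scaman,even}. It hides the unexplored directions by a random rotation and flat regions, following~\cite{ws}. What makes it match Theorem~\ref{thm:main} is that the two sets are level sets of a column of $G$.

\begin{proof}
\textit{Two sets of states.}
Choose $j$ and $m$ attaining $\gamma$. Write $\varphi(i)=G_{ij}$ and $s=s_{m,j}$, so that $0<s\le2H$. Let $S_0$ consist of $m$ states with the smallest values of $\varphi$, and let $S_1$ consist of $m$ states with the largest.

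The hard function will be a sum of links numbered $1,2,\dots$. The states in $S_0$ own the odd links, and those in $S_1$ own the even links. Define the level by $J_0=0$, with $J_k=J_{k-1}+1$ if $i_k$ owns link $J_{k-1}+1$, and $J_k=J_{k-1}$ otherwise. Consider
\[
Y=\sum_{k=1}^{K-1}\one\{J_k\text{ is odd}\}\big(\varphi(i_{k+1})-\varphi(i_k)\big).
\]
By~\eqref{poisson}, $P\varphi\le\varphi+1$, and hence $\E Y\le K$. A completed stretch at an odd level starts in $S_0$ and ends in $S_1$, so it contributes at least $s$ to $Y$. An unfinished stretch contributes at least $-2H$. Thus $Y\ge s\lfloor J_K/2\rfloor-2H$, and
\begin{equation}\label{level}
\E J_K\le\frac{2(K+2H)}s+1\le\frac{2(K+3H)}s .
\end{equation}

\textit{The instance.}
Put $\beta=mL/(8n)$, and define $q\in(0,1)$ by $(1-q)^2/q=\mu/\beta$. Then
\begin{equation}\label{q}
\log(1/q)\le q^{-1/2}-q^{1/2}=\sqrt{\frac{8n}{m\kappa}}=\frac{\sqrt8\,s}{\gamma\sqrt\kappa}.
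\end{equation}
We will choose $M\ge K+2$, then $\nu\in(0,1/(2M)]$, and then $d>M$. Let $v_1,\dots,v_M$ be a uniformly random orthonormal family in $\R^d$, independent of the chain and of the algorithm's random seed. Put $u_l=v_{l-1}-v_l$ for $2\le l\le M$, and $u_{M+1}=\sqrt{1-q}\,v_M$. With $\omega(x)=\nu\sqrt{1+\norm x^2}$, the links and components are
\[
\chi_1(x)=-\frac{1-q}q\innr{v_1,x},\qquad \chi_l(x)=\frac12\big(|\innr{u_l,x}|-\omega(x)\big)_+^2\quad(2\le l\le M+1),
\]
\[
f_i(x)=\frac L8\Big(\nu M\norm x^2+\sum_{l\text{ owned by }i}\chi_l(x)\Big).
\]

We check Assumption~\ref{as:f}. Each $\chi_l$ has a locally Lipschitz gradient, so it suffices to bound the Hessians almost everywhere. Let $l\ge2$. Where $t=|\innr{u_l,x}|-\omega(x)$ is positive,
\[
\nabla^2\chi_l=(\pm u_l-\nabla\omega)(\pm u_l-\nabla\omega)^\top-t\nabla^2\omega ,
\]
and the Hessian vanishes where $t<0$. We have $\norm{u_l}\le\sqrt2$, $t\le\sqrt2\norm x$, $\norm{\nabla\omega}\le\nu$ and $0\preceq\nabla^2\omega\preceq\nu(1+\norm x^2)^{-1/2}I$. Hence
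\[
-2\nu I\preceq\nabla^2\chi_l\preceq u_lu_l^\top+4\nu I .
\]
Since $\sum_lu_lu_l^\top\preceq4I$, we obtain $0\preceq\nabla^2f_i\preceq\frac L8(4+6\nu M)I\preceq LI$.

Each link has exactly $m$ owners, so
\[
F(x)=\beta\sum_{l=1}^{M+1}\chi_l(x)+\Big(\frac\mu2+\frac{L\nu M}8\Big)\norm x^2 .
\]
For $\nu=0$ this is a quadratic. Substitution shows that its gradient vanishes at $x^\circ=\sum_{l=1}^Mq^{l-1}v_l$, and that its initial gap is
\[
\Delta^\circ=\frac{\beta(1-q)}{2q}=\frac\mu{2(1-q)} .
\]
For every $\nu$, symmetry and uniqueness place $\xs$ in the span of the $v_l$. So its coordinates in this basis, and the gap $\Delta$, depend neither on $d$ nor on the family $(v_l)$. As $\nu\to0$, these $\mu$-strongly convex objectives converge uniformly on bounded sets. Hence $\xs\to x^\circ$ and $\Delta\to\Delta^\circ$.

\textit{What the algorithm can learn.}
Run the algorithm against a truncated oracle, which at step $k$ omits all links $l\ge J_{k-1}+2$. Condition on the index sequence and on the seed. By induction, the first $k$ answers depend only on $v_1,\dots,v_{J_k}$. So does the next point $x$ that the algorithm produces, which is $\hat x$ when $k=K$.

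Given these vectors, each $v_l$ with $l>J_k$ is uniform on the unit sphere of their orthogonal complement. The conditional mean of $\innr{v_l,x}^2$ is therefore at most $\norm x^2/(d-M)$. Let $\mathcal G$ be the event that, for every $k=0,\dots,K$, the point produced after step $k$ satisfies
\begin{equation}\label{hidden}
|\innr{v_l,x}|\le\frac\nu2\norm x\qquad\text{for all }J_k<l\le M .
\end{equation}
By Markov's inequality and a union bound, $\mathcal G$ fails with conditional probability at most $4(K+1)M/(\nu^2(d-M))$. This is at most $1/4$ when $d$ is large.

If~\eqref{hidden} holds, then $|\innr{u_l,x}|\le\nu\norm x<\omega(x)$ for all $l\ge J_k+2$. The omitted links then vanish near $x$. Thus on $\mathcal G$ the truncated run coincides with the true run.

\textit{The error.}
Let $\Pi$ be the orthogonal projection onto the span of $\{v_l:l>J_K\}$. On $\mathcal G$,
\[
\norm{\Pi x^\circ}\le\norm{\hat x-x^\circ}+\norm{\Pi\hat x}\le(1+\nu\sqrt M)\norm{\hat x-x^\circ}+\nu\sqrt M\norm{x^\circ},
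\]
while
\[
\frac\mu2\norm{\Pi x^\circ}^2=\Delta^\circ\,\frac{q^{2J_K}-q^{2M}}{1+q}.
\]
Choose $M$ with $q^{2(M-K)}\le1/5$. Since $J_K\le K$, the last expression is at least $\frac25q^{2J_K}\Delta^\circ$. For sufficiently small $\nu$, chosen independently of $d$ and of the run, it follows that
\[
\frac\mu2\norm{\hat x-\xs}^2\ge\frac13q^{2J_K}\Delta\qquad\text{on }\mathcal G .
\]
Now choose $d$ as above. The level $J_K$ depends only on the indices, so Jensen's inequality gives
\[
\E\Big[\frac\mu2\norm{\hat x-\xs}^2\Big]\ge\frac\Delta4\,\E q^{2J_K}\ge\frac\Delta4\,q^{2\E J_K}.
\]
By~\eqref{level}, \eqref{q} and $4\sqrt8<12$, this proves (I) on average over $(v_l)$. It therefore holds for some fixed family.

\textit{Proof of \textup{(II)}.}
Now $Z$ is symmetric positive definite, so $H=G_{jj}$ for some $j$. Lemma~\ref{lem:chain} gives $H\ge(n+1)/2\ge3$. Delete row and column $j$ from $P$ to obtain $Q$. Let $\rho<1$ be the spectral radius of $Q$, and let $v\ge0$ be a unit eigenvector for $\rho$. By Lemma~\ref{lem:chain},
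\[
H-1=\frac1n\sum_it_{ij}=\frac1n\sum_{k\ge0}\one^\top Q^k\one\le\frac1{1-\rho}.
\]
Thus $\rho\ge1-1/(H-1)\ge e^{-3/H}$. Since $0\le v\le\one$ entrywise, the probability that $i_1,\dots,i_K$ all avoid $j$ is
\[
\frac1n\one^\top Q^{K-1}\one\ge\frac1nv^\top Q^{K-1}v\ge\frac1ne^{-3K/H}.
\]
Take $d=1$ and $f_j(x)=\pm x$ with a uniformly random sign, and let all other components be zero. If $j$ is avoided, then $\hat x$ is independent of the sign, and its mean error is at least $\frac\mu2|\xs|^2=\Delta$. One of the two signs gives (II).
\end{proof}

Let $K^\star(\epsilon)$ be the smallest number of steps with which some algorithm guarantees $\E[\frac\mu2\norm{\hat x-\xs}^2]\le\epsilon\Delta$ on all instances in all dimensions. Here the chain starts from $\pi$, and every gradient, including the initial ones, must be obtained along the chain.

\begin{corollary}\label{cor}
There are absolute constants $C_1,C_2>0$ with the following property. For every irreducible symmetric $P$ on $n\ge5$ states, every $\kappa>0$ and every $\epsilon\in(0,n^{-2}]$,
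\[
C_1\big(\thit+\gamma\sqrt\kappa\big)\log\frac1\epsilon\ \le\ K^\star(\epsilon)\ \le\ C_2\big(\thit+\Gamma\sqrt\kappa\big)\log\frac1\epsilon .
\]
The two sides differ by a factor of at most $\mathcal O(\sqrt{\log n})$.
\end{corollary}
\begin{proof}
From any state, a given state is reached within $\lceil2\thit\rceil$ steps with probability at least $1/2$. So $\mathcal O(\thit\log(n/\epsilon))$ queries at $x_1$ collect all initial gradients, except with probability $\epsilon/2$. If they do not, output $x_1$, which satisfies $\frac\mu2\norm{x_1-\xs}^2\le\Delta$. Otherwise run Algorithm~\ref{alg} to relative accuracy $\epsilon/2$. Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, write $\ell=\log(1/\epsilon)$, so that $\ell\ge2\log n>3$. Theorem~\ref{thm:lower}(II) gives $K^\star\ge H\ell/6$. In particular $K^\star+3H\le7K^\star$, and Theorem~\ref{thm:lower}(I) then gives $K^\star\ge\gamma\sqrt\kappa\,\ell/168$. Lemmas~\ref{lem:chain} and~\ref{lem:weak} finish the proof.
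\end{proof}

\section{Some insights about the factor $\Gamma$}\label{sec:insight}

Let $P$ be symmetric, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, and put $\trel=\max\{1,(1-\lambda_2)^{-1}\}$. This is the operator norm of the positive definite matrix $Z$. Therefore
\[
\Gamma^2=n\max_i(Z^2)_{ii}\le\min\{H\trel,\ n\trel^2\}.
\]
The first bound shows that Theorem~\ref{thm:main} is never of larger order than thinning. The second gives $\Gamma=\mathcal O(\sqrt n)$ on regular expanders. Also $H\le\sqrt n\,\Gamma$ for every chain. So whenever $\Gamma=\mathcal O(\sqrt n)$, we recover the full SSNM bound $\mathcal O((n+\sqrt{n\kappa})\log(1/\epsilon))$.

If the chain is also vertex-transitive, then all rows of $Z$ have the same norm, and
\begin{equation}\label{spectral}
\Gamma^2=\operatorname{tr}Z^2=1+\sum_{l=2}^n\frac1{(1-\lambda_l)^2}.
\end{equation}
Thus a few slow modes add to $\Gamma^2$, whereas thinning multiplies the whole cost by a power of the slowest one.

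As an example, split the states into two equal clusters. At each step, switch clusters with probability $p\le1/2$, and then choose a uniform state of the current cluster. The eigenvalues are $1$, $1-2p$ and $0$, so $\Gamma^2=n-1+(2p)^{-2}$. Taking $p=n^{-1/2}$ gives a mixing time of order $\sqrt n$, at no cost in the order of the complexity.

For the simple random walk on a torus of fixed dimension $D$ and side $R=n^{1/D}$, the eigenvalues are indexed by integer vectors $l\in(-R/2,R/2]^D$, and $1-\lambda_l\asymp\norm l^2/R^2$. Hence
\[
\trel\asymp R^2,\qquad \Gamma^2\asymp R^4\sum_{t=1}^Rt^{D-5},\qquad \gamma=\Omega\big(\max\{\sqrt n,R^2\}\big),
\]
where the last bound is Lemma~\ref{lem:weak}. With the standard hitting times of tori~\cite{lp}, these give Table~\ref{tab}.

Formula~\eqref{spectral} also has a probabilistic meaning. For lazy, reversible, transitive chains, the square root of the sum in~\eqref{spectral} is, up to constants, the expected time until the paths of two independent copies of the chain intersect, from the worst starting states~\cite{psss}. For such chains, the coefficient of $\sqrt\kappa$ in Theorem~\ref{thm:main} is therefore an intersection time. The familiar $\sqrt n$ of independent sampling is the birthday bound.

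\section{Conclusions}

Direct acceleration of SAGA does not need independent samples. With weights taken from waiting times and a shift of the gradient table, it works along any known irreducible chain. For every symmetric chain, the resulting oracle complexity is optimal at high accuracy within a factor $\mathcal O(\sqrt{\log n})$. We leave open the removal of this factor, a matching lower bound for general non-symmetric chains, and whether the same rate is possible without knowing $P$ or with $\mathcal O(d)$ arithmetic per step.

\end{document}
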